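# An exact growth condition on cut slopes for generalized Benders decomposition in finite dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** generalized Benders decomposition; general dual function; reverse norm cut; penalty schedule; lower bound

## Abstract

We determine how fast the cuts of generalized Benders decomposition may steepen. Let the objective be $L$-Lipschitz on an $n$-dimensional convex body, let the initial lower bound be below the optimal value, and let the $k$-th cut be strong and $\rho_k$-Lipschitz, with $\rho_k>L$. We prove that all such runs converge if and only if
$$\sup_{k_1<\dots<k_m}\ \sum_{j=1}^m\big(\max\{\rho_{k_1},\dots,\rho_{k_j}\}\big)^{-n}=+\infty .$$
For nondecreasing slopes, this reads $\sum_k\rho_k^{-n}=+\infty$. If the supremum is finite, every such objective has a run that stalls, even though each master problem after the first has a unique solution. For slopes above a constant multiple of $L$, we also give upper and lower iteration bounds that match up to constants. For bounded convex objectives and affine cuts in dimension $n\ge2$, the same criterion is exact in the worst case over instances, with exponent $(n-1)/2$ in place of $n$.

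## 1. Introduction

Generalized Benders decomposition minimizes a value function by repeatedly minimizing a lower model and adding a cut at the point found. The classical convergence proofs keep the slopes of the cuts bounded, through bounded gradients in Kelley (1960) and bounded multipliers in Geoffrion (1972). Hooker and Ottosson (2003) and Bolusani and Ralphs (2022) allow much more general cuts. On a finite master domain, these only need to be *strong*, that is, exact at the point where they are generated.

Liu (n.d.) showed that strongness is not enough on an interval, using cuts whose slopes grow geometrically along the run. Liu then proved finite $\varepsilon$-termination on compact domains under *uniform local strongness*, which asks all cuts to be $\varepsilon$-accurate on balls of a common radius. Related analyses fix a common slope. This is the case for the reverse norm cuts of Ahmed et al. (2022), the regularized cuts of Zhang and Sun (2022), and the iteration bound for reverse norm cuts of Sun et al. (2021). With a common slope, the number of iterations is governed by an integral introduced by Hansen et al. (1991) and extended to all dimensions by Bouttier et al. (2020) and Bachoc et al. (2021).

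Unbounded slopes nevertheless arise naturally. Strong Lipschitz cuts exist for mixed-integer value functions (Deng and Xie, 2024), but they steepen near discontinuities (Ahmed et al., 2022). Slopes also grow when a penalty parameter is raised during the run and the old cuts are kept. The results above leave open what happens between bounded and geometric growth. We know of no earlier necessary and sufficient growth condition.

We answer this question with a quantity that we call the *chain sum* of the slopes. Our results are the following.

1. For every $L$-Lipschitz objective on a convex body, with a non-tight initial bound and slopes $\rho_k>L$, all runs converge exactly when the chain sum of $(\rho_k^{-n})$ is infinite (Corollary 10). The main step is a counterexample for every schedule with a finite chain sum.
2. The sufficiency part holds for discontinuous objectives and mixed-integer domains. On these domains it relaxes uniform local strongness to radii that tend to zero (Theorem 9).
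3. In the setting of item 1, and for slopes above a constant multiple of $L$, the chain sum determines the worst-case progress on each objective up to constants (Theorem 11).
4. In the setting of item 1, if generating points need not minimize the master problem, the exact condition becomes $\sum_k\rho_k^{-n}=+\infty$. This is strictly weaker (Theorem 12 and Example 13).
5. We characterize the nondecreasing penalty schedules for which regularized cuts give convergent lower bounds on all lower semicontinuous instances (Theorem 14). We also find the worst-case threshold for affine cuts on convex problems in dimension at least two (Theorem 16).

Section 2 sets up the framework. Section 3 constructs the counterexamples. Section 4 proves the matching convergence results, and Section 5 discusses their scope.

## 2. Framework of generalized Benders decomposition with growing slopes

Let $X$ be a non-empty compact subset of a finite-dimensional normed space. We minimize $f:X\to\mathbb R\cup\{+\infty\}$, whose infimum is $f^\star$. A finite lower bound $L_0\le f^\star$ is given. Following Bolusani and Ralphs (2022), a *cut*, or general dual function, is a function $\phi\le f$ on $X$. It is *strong* at $x$ if $\phi(x)=f(x)$.

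Given cuts $\phi_1,\dots,\phi_k$ generated at $x_1,\dots,x_k$, write
$$m_k=\max\{L_0,\phi_1,\dots,\phi_k\},\qquad LB_k=\inf_X m_k,\qquad UB_k=\min_{i\le k}f(x_i).$$
The master problem $\mathbf{MP}^k$ minimizes $m_k$ over $X$. We study the same algorithm as Liu.

**Algorithm 1.** For $k=1,2,\dots$:

1. Solve $\mathbf{MP}^{k-1}$. Stop if $LB_{k-1}=+\infty$. Otherwise let $x_k$ be a minimizer.
2. Evaluate $f(x_k)$ and add a cut $\phi_k$ that is strong at $x_k$.
3. Stop if $UB_k-LB_{k-1}\le\varepsilon$.

**Definition 1 (Run).** *Let $f$ be real-valued and let $\rho=(\rho_k)$ be a positive sequence. A $\rho$-run is an infinite sequence $(x_k,\phi_k)$ produced by Steps 1 and 2 in which $\phi_k$ is $\rho_k$-Lipschitz. It converges if $UB_k-LB_k\to0$.*

Both bounds are monotone, so a run converges exactly when Step 3 would stop it for every $\varepsilon>0$. For $i<j$ we have $\phi_i(x_j)\le m_{j-1}(x_j)=LB_{j-1}$. Every $\rho$-run therefore satisfies
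$$\rho_i\|x_j-x_i\|\ \ge\ f(x_i)-LB_{j-1}\ \ge\ UB_{j-1}-LB_{j-1},\qquad i<j. \tag{1}$$
Only the slope of the *earlier* cut appears in (1). The next definition reflects this asymmetry.

**Definition 2 (Chain sum).** *Let $w=(w_k)$ be a finite or infinite positive sequence. A chain is a finite set of indices $k_1<\dots<k_m$, and its value is*
$$\sum_{j=1}^m\min\{w_{k_1},\dots,w_{k_j}\}.$$
*The chain sum $M(w)$ is the supremum of these values. We write $M_N(w)$ for the chain sum of the first $N$ terms.*

Powers of sequences are taken termwise. The quantity in the abstract is thus $M(\rho^{-n})$.

**Lemma 3.** *The chain sum is monotone and positively homogeneous in $w$. Moreover:*

*(a) $M_N(w)\le\sum_{k\le N}w_k$, with equality if $w$ is nonincreasing.*

*(b) If $w$ is partitioned into subsequences, then $M(w)$ is at most the sum of their chain sums.*

*(c) If $w$ is infinite and $M(w)<+\infty$, then $w_k\to0$, and $M((w_k)_{k>K})\to0$ as $K\to\infty$.*

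*Proof.* Monotonicity, homogeneity and (a) follow from the definition. For (b), split a chain according to the partition. This can only increase its running minima.

For (c), at most $M(w)/t$ terms are at least $t$, so $w_k\to0$. Suppose that every tail contains a chain of value greater than some $c>0$. Given any chain, choose a later tail whose terms are all smaller than those of the chain. Appending a suitable chain from this tail raises the value by more than $c$. Repeating this gives $M(w)=+\infty$, a contradiction. □

Our counterexamples concern the following setting.

**Assumption A.** *The set $X\subset\mathbb R^n$, $n\ge1$, is a convex body, that is, compact and convex with non-empty interior. The function $f$ is $L$-Lipschitz with $L>0$, and $L_0<f^\star$.*

We scale the norm so that $\|z\|\ge\|z\|_\infty$, as already holds for all $\ell_p$ norms. The open ball $B(x,r)$ then has volume at most $(2r)^n$. All cubes below are closed and axis-parallel.

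Let $D$ be the diameter of $X$. There is a constant $\theta>0$ such that
$$X\cap B(x,r)\ \text{contains a cube of side }\theta r,\qquad x\in X,\ 0<r\le D. \tag{2}$$
Indeed, shrink a fixed cube of $X$ towards $x$ by the factor $r/(2D)$.

For $\varepsilon>0$, put
$$h_\varepsilon=f-f^\star+\varepsilon,\qquad I(\varepsilon)=\int_X h_\varepsilon(x)^{-n}\,dx .$$
This is the integral of Hansen et al. (1991) and Bachoc et al. (2021).

## 3. Counterexamples for every Lipschitz objective

To stall the algorithm, we need each point to lie outside prescribed balls around all earlier points. Packing disjoint balls would require their total volume to be finite. We avoid this restriction by letting late large balls cover early small ones.

The dyadic numbering below is standard in on-line cube packing; see Lassak (1997). Our placement rule differs in allowing overlaps.

**Lemma 4 (Placement).** *Let $C_1,\dots,C_P\subset\mathbb R^n$ be cubes with disjoint interiors and sides $a_1,\dots,a_P$. Let $w$ be a finite or infinite sequence in $(0,1]$ with $M(w)\le2^{-n}P$. Then there are indices $p(k)$ and points $x_k\in C_{p(k)}$ such that*
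$$\|x_j-x_i\|_\infty\ge\tfrac12\,a_{p(i)}\,w_i^{1/n},\qquad i<j .$$

*Proof.* Match the interval $[p-1,p]$ with $C_p$. Whenever an interval is matched with a cube, match its $2^n$ equal subintervals with the $2^n$ half-size subcubes, in any order. An interval of generation $q\ge0$ has length $2^{-nq}$, and its cube has side $2^{-q}a_p$. Intervals with disjoint interiors are matched with cubes with disjoint interiors.

Round $w_k$ up to the nearest number $v_k$ of the form $2^{-nq}$. Then $w_k\le v_k<2^nw_k$. Define
$$e_k=v_k+\max\{e_i:\ i<k,\ v_i\ge v_k\}, \tag{3}$$
where an empty maximum is $0$. By induction, $e_k$ is a multiple of $v_k$. It is also the sum of $v$ over a chain that ends at $k$ and along which $v$ is nonincreasing. Hence
$$e_k\le M(v)\le2^nM(w)\le P .$$
Thus $[e_k-v_k,e_k]$ is one of the matched intervals. Let $W_k\subseteq C_{p(k)}$ be its cube, and let $x_k$ be the center of $W_k$.

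Let $i<j$. We claim that $x_j\notin\operatorname{int}W_i$. This is clear if $p(i)\ne p(j)$, so assume $p(i)=p(j)$.

- If $v_j\le v_i$, then (3) gives $e_j-v_j\ge e_i$. The cubes $W_i$ and $W_j$ have disjoint interiors.
- If $v_j>v_i$, then $W_j$ belongs to an earlier generation than $W_i$. Its center is a vertex of the grid of every later generation, so it is not interior to $W_i$.

Therefore $\|x_j-x_i\|_\infty$ is at least half the side of $W_i$. That side is $a_{p(i)}v_i^{1/n}\ge a_{p(i)}w_i^{1/n}$. □

The next lemma makes the master problems select a prescribed sequence of points.

**Lemma 5 (Steering).** *Let Assumption A hold, let $\rho_k\ge L$, and let $L_0\le\ell<\ell'<f^\star$. Suppose that a finite or infinite sequence $(x_k)$ in $X$ satisfies*
$$f(x_i)-\rho_i\|x_j-x_i\|\le\ell,\qquad i<j. \tag{4}$$
*Then some $\rho$-run begins with these points and has the following property. Whenever $k\ge1$ and $x_{k+1}$ belongs to the sequence, $x_{k+1}$ is the unique minimizer of $\mathbf{MP}^k$ and $LB_k<\ell'$.*

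*Proof.* Put $\Delta=\ell'-\ell$ and $\tau_k=\min\{L,\ 2^{-k-1}\Delta/D\}$. Define
$$\psi_k(x)=\ell'-2^{-k}\Delta+\tau_k\|x-x_{k+1}\|,\qquad
\phi_k(x)=\max\{f(x_k)-\rho_k\|x-x_k\|,\ \psi_k(x)\}.$$
On $X$ we have $\ell'-2^{-k}\Delta\le\psi_k\le\ell'-2^{-k-1}\Delta$. The functions $\psi_k$ therefore increase with $k$ and lie strictly between $\ell$ and $\ell'$. It follows that $\phi_k$ is valid, strong at $x_k$, and $\rho_k$-Lipschitz.

The model $m_0$ is constant, so $x_1$ minimizes it. For $k\ge1$ we have $m_k\ge\psi_k$, with equality at $x_{k+1}$ by (4). Since $x_{k+1}$ is the unique minimizer of $\psi_k$, it is the unique minimizer of $m_k$, and $LB_k<\ell'$. If the sequence is finite, continue the run with the cuts $f(x_k)-\rho_k\|\cdot-x_k\|$. □

**Theorem 6.** *Let Assumption A hold. Suppose that $\rho_k>L$ for all $k$ and that $M(\rho^{-n})<+\infty$. Then there is a $\rho$-run in which every $\mathbf{MP}^k$ with $k\ge1$ has a unique minimizer and*
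$$\sup_kLB_k<f^\star .$$
*If $f$ is not constant, the run can be chosen so that also $\inf_kUB_k>f^\star$.*

*Proof.* By Lemma 5, it suffices to find points satisfying (4) for some $\ell<f^\star$. We may then replace $\ell$ by $\max\{\ell,L_0\}$.

Suppose first that $f$ is constant. Take a cube of side $a$ in $X$, and set $w_k=(\kappa/\rho_k)^n$ with $\kappa>0$ so small that $M(w)\le2^{-n}$. Lemma 4 with $P=1$ gives (4) with $\ell=f^\star-a\kappa/2$.

Now suppose that $f$ is not constant, and put $h=f-f^\star$. Set $w_k=(\kappa/\rho_k)^n$ with $\kappa=8L/\theta$. By Lemma 3(c), there is $K\ge1$ with $M((w_k)_{k>K})\le2^{-n}$.

Since $X$ is connected, $h$ takes arbitrarily small positive values. Choose $y_1,\dots,y_{K+1}\in X$ with $h(y_1)>0$ and
$$0<h(y_{i+1})\le\tfrac14\,(1-L/\rho_i)\,h(y_i),\qquad i\le K .$$
Let $x_i=y_i$ for $i\le K$, and let $\eta=h(y_{K+1})\le LD$. By (2), the set $X\cap B(y_{K+1},\eta/(2L))$ contains a cube $C$ of side $\theta\eta/(2L)$. On $C$ we have $\eta/2\le h\le3\eta/2$. Place the points $x_k$, $k>K$, in $C$ by Lemma 4.

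For $K<i<j$, that lemma gives $\rho_i\|x_j-x_i\|\ge\kappa\theta\eta/(4L)=2\eta$. Hence
$$f(x_i)-\rho_i\|x_j-x_i\|\le f^\star-\eta/2 .$$

For $i\le K$ and $j>i$, we have $h(x_j)\le\frac32h(y_{i+1})\le\frac12(1-L/\rho_i)h(x_i)$. The Lipschitz property gives
$$L\|x_j-x_i\|\ge h(x_i)-h(x_j)\ge\tfrac12(1+L/\rho_i)\,h(x_i),$$
and so
$$f(x_i)-\rho_i\|x_j-x_i\|\le f^\star-\tfrac12(\rho_i/L-1)\,h(x_i).$$

These $K+1$ upper bounds are all smaller than $f^\star$, which proves (4). Finally, $h(x_k)\ge\eta/2$ for every $k$, so $\inf_kUB_k>f^\star$. □

The points of this run are distinct. Its cuts can thus be written as $\phi(\cdot,x_k)$ for one dual function $\phi$ that is strong at its generating points, as in Liu's formulation.

When the ordinary series converges, no steering is needed. Plain reverse norm cuts then fail for *every* choice of generating points. The proof adapts the usual volume argument for a common slope.

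**Proposition 7.** *Let Assumption A hold and let $\rho_k>L$. Take arbitrary points $x_k\in X$ and the cuts $\phi_k=f(x_k)-\rho_k\|\cdot-x_k\|$. If $0<\varepsilon<f^\star-L_0$ and $LB_N\ge f^\star-\varepsilon$, then*
$$I(\varepsilon)\le2^n\sum_{k\le N}(\rho_k-L)^{-n}. \tag{5}$$
*In particular, $\sum_k\rho_k^{-n}<+\infty$ implies $\sup_kLB_k<f^\star$.*

*Proof.* Every $x\in X$ satisfies $\phi_k(x)\ge f^\star-\varepsilon$ for some $k\le N$. Equivalently, $x$ lies in the closed ball of radius $h_\varepsilon(x_k)/\rho_k$ around $x_k$. On the part of this ball in $X$, we have $h_\varepsilon\ge(1-L/\rho_k)h_\varepsilon(x_k)$. The ball thus contributes at most $2^n(\rho_k-L)^{-n}$ to $I(\varepsilon)$. This proves (5).

If $\sum_k\rho_k^{-n}<+\infty$, the right side of (5) is bounded in $N$. It remains to show that $I(\varepsilon)\to+\infty$ as $\varepsilon\to0$. Let $x^\star$ minimize $f$. By monotone convergence, the limit is at least
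$$\int_X(L\|x-x^\star\|)^{-n}\,dx .$$
By (2), the part of this integral over $X\cap B(x^\star,r)$ is at least $(\theta/L)^n$, however small $r$ is. Hence the integral is infinite. □

## 4. Convergence under an infinite chain sum

We say that $X$ has *dimension at most $n$* if it lies in finitely many $n$-dimensional affine subspaces. Compact mixed-integer sets with $n$ continuous variables have this property.

**Lemma 8 (Packing).** *Let $X$ be compact of dimension at most $n$. If an infinite sequence in $X$ satisfies $\|x_j-x_i\|\ge\delta_i>0$ for all $i<j$, then $M(\delta^n)<+\infty$.*

*Proof.* Each $\delta_i$ is at most the diameter of $X$. By Lemma 3(b), it suffices to bound the values of chains whose points lie in one $n$-dimensional affine subspace $E$.

For such a chain $k_1<\dots<k_m$, put $r_j=\min_{i\le j}\delta_{k_i}$. If $i<j$, then $\|x_{k_j}-x_{k_i}\|\ge r_i\ge r_j$. The balls $E\cap B(x_{k_j},r_j/2)$ are therefore disjoint, and they lie in a fixed bounded subset of $E$. Comparing $n$-dimensional volumes bounds $\sum_jr_j^n$ independently of the chain. □

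**Theorem 9.** *Let $X$ be compact of dimension at most $n$.*

*(a) Fix $\varepsilon>0$ and a positive sequence $\delta$ with $M(\delta^n)=+\infty$. Suppose that master problems with finite value attain it. Suppose also that, for all $x\in X\cap B(x_k,\delta_k)$, the $k$-th cut satisfies*
$$f(x)-\phi_k(x)<\varepsilon\ \text{ if }f(x)<+\infty,\qquad \phi_k(x)=+\infty\ \text{ otherwise}.$$
*Then Algorithm 1 stops after finitely many iterations, with an $\varepsilon$-optimal point or a proof that $f\equiv+\infty$.*

*(b) If $f$ is real-valued and $M(\rho^{-n})=+\infty$, then every $\rho$-run converges. No continuity of $f$ is required.*

*Proof.* (a) Suppose that the algorithm never stops. We first argue as in Liu's proof. If $\|x_j-x_i\|<\delta_i$ for some $i<j$, then $\phi_i(x_j)\le LB_{j-1}<+\infty$ forces $f(x_j)<+\infty$. Hence
$$UB_j-LB_{j-1}\le f(x_j)-\phi_i(x_j)<\varepsilon,$$
and the algorithm would stop. So $\|x_j-x_i\|\ge\delta_i$ for all $i<j$, which contradicts Lemma 8. The conclusions at termination follow from the validity of the cuts.

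(b) If the gap stays above some $\varepsilon>0$, then (1) gives $\|x_j-x_i\|\ge\varepsilon/\rho_i$ for all $i<j$. This again contradicts Lemma 8. □

Uniform local strongness corresponds to a constant sequence $\delta$ in (a). For finite domains, $n=0$ and the condition always holds. Combining Theorems 6 and 9 gives our main result.

**Corollary 10.** *Let Assumption A hold and let $\rho_k>L$ for all $k$. Every $\rho$-run converges if and only if $M(\rho^{-n})=+\infty$. For nondecreasing $\rho$, this condition is $\sum_k\rho_k^{-n}=+\infty$.*

**Remark 1.** Slopes of order $(k\log k)^{1/n}$ are thus safe, whereas slopes of order $(k\log^{1+\alpha}k)^{1/n}$ with $\alpha>0$ are not. Linear growth is safe for $n=1$ and unsafe for $n\ge2$. In Liu's counterexample, consecutive slopes have ratio between $16/9$ and $2$. By Proposition 7, reverse norm cuts with that schedule fail on every $1$-Lipschitz objective satisfying Assumption A, however the points are chosen.

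### 4.1. Rate of convergence

The criterion has a quantitative form for each objective and each schedule.

**Theorem 11.** *Let Assumption A hold and let $0<\varepsilon\le LD$.*

*(a) If $\rho_k\ge L$ for all $k$ and $M_N(\rho^{-n})>(7/\theta)^nI(\varepsilon)$, then every $\rho$-run has $UB_N-LB_N<\varepsilon$.*

*(b) If $\rho_k\ge16L/\theta$ for all $k$, $\varepsilon<f^\star-L_0$, and $M_N(\rho^{-n})<(\theta/128)^nI(\varepsilon)$, then some $\rho$-run has $LB_N<f^\star-\varepsilon$. In this run, $\mathbf{MP}^1,\dots,\mathbf{MP}^N$ have unique minimizers.*

*Proof.* Write $h=h_\varepsilon$, so that $\varepsilon\le h\le2LD$.

(a) Suppose that $UB_N-LB_N\ge\varepsilon$. For $i<j\le N$, inequality (1) gives
$$\rho_i\|x_j-x_i\|\ge\max\{f(x_i)-f^\star,\ \varepsilon\}\ge h(x_i)/2 .$$
Fix a chain in $\{1,\dots,N\}$. For each index $i$ in it, let $\sigma_i$ be the largest slope along the chain up to $i$. Put $r_i=h(x_i)/(6\sigma_i)\le D$.

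Take $i<j$ in the chain and let $d=\|x_j-x_i\|$. Then
$$r_i\le\frac d3,\qquad r_j\le\frac{h(x_i)+Ld}{6\sigma_i}\le r_i+\frac d6 .$$
Thus $r_i+r_j<d$, and the balls $B(x_i,r_i)$ are disjoint. On $X\cap B(x_i,r_i)$ we have $h\le\frac76h(x_i)$. By (2), this set contributes at least $(\theta/(7\sigma_i))^n$ to $I(\varepsilon)$. So the value $\sum_i\sigma_i^{-n}$ of the chain is at most $(7/\theta)^nI(\varepsilon)$. As the chain was arbitrary, this contradicts the hypothesis.

(b) Let $R(x)=h(x)/(4L)$. Choose a maximal family of disjoint balls $B(z_p,R(z_p))$, $p=1,\dots,P$, with centers in $X$. The family is finite because $R\ge\varepsilon/(4L)$.

By maximality, each $x\in X$ has an index $p$ for which $d=\|x-z_p\|$ satisfies
$$d<R(x)+R(z_p)\le2R(z_p)+d/4 .$$
Hence $d<2h(z_p)/(3L)$ and $h(x)\ge h(z_p)/3$. Integrating over these enlarged balls gives
$$I(\varepsilon)\le P\,(4/L)^n. \tag{6}$$

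By (2), the set $X\cap B(z_p,R(z_p))$ contains a cube $C_p$ of side $a_p=\theta h(z_p)/(4L)$. On this cube, $h\le\frac54h(z_p)$.

Put $\kappa=16L/\theta$ and $w_k=(\kappa/\rho_k)^n\le1$ for $k\le N$. The hypothesis and (6) give
$$M_N(w)<(L/8)^nI(\varepsilon)\le2^{-n}P .$$
Append a term $w_{N+1}\in(0,1]$ small enough to keep the chain sum below $2^{-n}P$. Lemma 4 then yields points $x_1,\dots,x_{N+1}$ such that, for $i<j$,
$$\rho_i\|x_j-x_i\|\ge\tfrac12\kappa\,a_{p(i)}=2h(z_{p(i)})\ge h(x_i)+\tfrac34\varepsilon .$$
So (4) holds with $\ell=\max\{L_0,\ f^\star-\frac74\varepsilon\}$. Apply Lemma 5 with $\ell'=f^\star-\varepsilon$. □

For a constant slope $\rho_1$ we have $M_N(\rho^{-n})=N\rho_1^{-n}$, and (a) recovers the known integral bound up to constants. Since $I(\varepsilon)\le\operatorname{vol}(X)\varepsilon^{-n}$, slopes of order $k^\alpha$ with $0\le\alpha<1/n$ give a gap of $O(N^{\alpha-1/n})$. Part (b), applied to a constant objective, shows that this order is attained.

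### 4.2. Other choices of generating points

Proposition 7 applies to every rule for choosing generating points. Its condition is sharp for a rule based on a space-filling curve. Such curves are established tools in global optimization (Strongin and Sergeyev, 2000), and the argument below is close to on-line cube covering (Kuperberg, 1994).

There is a surjection from $[0,1]$ onto $[0,1]^n$ that is Hölder continuous with exponent $1/n$ (Milne, 1980). Map it onto a cube containing $X$, and compose with the Euclidean projection onto $X$. This gives a surjection $\Gamma:[0,1]\to X$ and a constant $A$ with
$$\|\Gamma(t)-\Gamma(t')\|\le A|t-t'|^{1/n}.$$

The *sweep rule* uses the points $x_k=\Gamma(t_k)$, starting from $t_1=0$. After $k$ cuts, it forms the closed set
$$T_k=\{t\in[0,1]:\ m_k(\Gamma(t))\le UB_k-\varepsilon\}.$$
If $T_k$ is empty, the rule stops, and then $UB_k-LB_k<\varepsilon$. Otherwise it takes $t_{k+1}=\min T_k$.

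**Theorem 12.** *Let Assumption A hold and let $\rho_k>L$. If each $\phi_k$ is strong at $x_k$ and $\rho_k$-Lipschitz, the sweep rule stops at the latest when $\sum_{k\le N}\rho_k^{-n}>(A/\varepsilon)^n$. Consequently, some rule reaches every tolerance $\varepsilon>0$ for all such cuts if and only if $\sum_k\rho_k^{-n}=+\infty$.*

*Proof.* The sets $T_k$ decrease, so the numbers $t_k$ are nondecreasing. If $T_k$ is non-empty, then
$$\phi_k(x_{k+1})\le UB_k-\varepsilon\le\phi_k(x_k)-\varepsilon .$$
Thus $\|x_{k+1}-x_k\|\ge\varepsilon/\rho_k$, and so $t_{k+1}-t_k\ge(\varepsilon/A)^n\rho_k^{-n}$. These increments sum to at most $1$, which proves the bound. Necessity of the divergent series is Proposition 7. □

**Example 13.** The conditions of Corollary 10 and Theorem 12 differ. For $b\ge1$, choose $N_b$ with $\sum_{j\le N_b}1/j\ge2^b$. Let $w$ be the concatenation of the blocks
$$\frac{2^{-b}}{N_b},\ \frac{2^{-b}}{N_b-1},\ \dots,\ \frac{2^{-b}}{1},\qquad b=1,2,\dots$$
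Each block has sum at least $1$. Within a block, a chain starting at $2^{-b}/j$ has at most $j$ terms, so its value is at most $2^{-b}$. Hence $\sum_kw_k=+\infty$, while $M(w)\le1$ by Lemma 3(b).

Set $\rho_k=Lw_k^{-1/n}>L$. On every instance satisfying Assumption A, Algorithm 1 can stall with these slopes, while the sweep rule always terminates. If the same slopes are sorted in nondecreasing order, every run of Algorithm 1 converges.

### 4.3. Lower semicontinuous function $f$

Let $f=\sum_\omega p_\omega Q_\omega$ be a finite average with weights $p_\omega>0$ summing to $1$. Each $Q_\omega:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and not identically $+\infty$. Define
$$f^{r}(x)=\sum_\omega p_\omega\min_{z\in X}\{Q_\omega(z)+r\|x-z\|\}.$$
The function $f^r$ is $r$-Lipschitz and increases pointwise to $f$ as $r\to\infty$ (Rockafellar and Wets, 1998, Example 9.11).

Replace the strong cut in Step 2 by the valid cut
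$$\phi_k(x)=f^{\rho_k}(x_k)-\rho_k\|x-x_k\|, \tag{7}$$
and omit Step 3. Zhang and Sun (2022) use this regularization with a fixed penalty that is assumed to be exact. We identify the schedules that need no such assumption.

**Theorem 14.** *Let $n\ge1$ and let $\rho$ be positive and nondecreasing. The cuts (7) give $LB_k\to f^\star$ in every run, for every such $f$ on every compact domain of dimension at most $n$, if and only if*
$$\rho_k\to+\infty\qquad\text{and}\qquad\sum_k\rho_k^{-n}=+\infty .$$

*Proof.* Assume both conditions, and suppose that $\ell=\lim_kLB_k<f^\star$. Choose $\varepsilon>0$ with $\ell+\varepsilon<f^\star$. The relatively open sets $\{f^r>\ell+\varepsilon\}$ increase with $r$ and cover $X$. By compactness, one of them equals $X$.

For all large $i$ and all $j>i$, the inequality $\phi_i(x_j)\le\ell$ now gives $\|x_j-x_i\|\ge\varepsilon/\rho_i$. By Lemmas 8 and 3(a), a tail of $\sum_k\rho_k^{-n}$ is finite. This is a contradiction.

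For necessity, let $X=[0,1]^n$. If the series converges, apply Proposition 7 with $f\equiv0$, $L_0=-1$ and $0<L<\rho_1$.

If $\rho_k\le r$ for all $k$, take distinct points $a,b\in X$, equal weights, $L_0=0$, and
$$Q_1=2r\|\cdot-a\|,\qquad Q_2=2r\|\cdot-b\| .$$
Then $f^\star=r\|a-b\|$. Every cut lies below $f^r$, so $LB_k\le f^r(a)\le r\|a-b\|/2$. □

For example, the schedule $\rho_k=k^{1/n}$ works on all these instances, including discontinuous ones and ones with infeasible subproblems. The theorem concerns lower bounds only. It makes no claim about $UB_k$.

### 4.4. Convex function $f$ and affine cuts

In the classical convex setting, slopes may grow much faster. We first record a consequence of Lemmas 4 and 8.

**Lemma 15.** *Let $w_k\in(0,1]$ and $M(w)=+\infty$. Then there are chains with arbitrarily large $\sum_iw_i$ on which $w_j<2w_i$ whenever $i<j$.*

*Proof.* Define $v_k$ and $e_k$ as in the proof of Lemma 4, with $n=1$. That proof uses its hypothesis on $M(w)$ only to obtain $e_k\le P$. If $(e_k)$ were bounded by an integer $P$, it would give points of $[0,P]$ with $|x_j-x_i|\ge w_i/2$ for all $i<j$. This contradicts Lemma 8.

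So there are chains with arbitrarily large $\sum_iv_i$ along which $v$ is nonincreasing. On these chains, $w_j\le v_j\le v_i<2w_i$ for $i<j$, and $\sum_iw_i\ge\frac12\sum_iv_i$. □

**Theorem 16.** *Use the Euclidean norm. Let $n\ge2$, $s=(n-1)/2$, and $\rho_k\ge1$. The following are equivalent.*

*(i) $M(\rho^{-s})=+\infty$.*

*(ii) For every convex body $X\subset\mathbb R^n$, every bounded convex $f$ on $X$, and every $L_0\le f^\star$, all $\rho$-runs with affine cuts converge.*

*Proof.* Assume (i), and suppose that a run has gap at least $\varepsilon>0$ at every iteration. Write
$$\phi_k(x)=f(x_k)+\gamma_k\,u_k\cdot(x-x_k),\qquad\|u_k\|=1,\quad0\le\gamma_k\le\rho_k .$$
The argument for (1) gives
$$\gamma_i\,u_i\cdot(x_i-x_j)\ge\varepsilon,\qquad i<j. \tag{8}$$
Hence $\gamma_k>0$, and compactness forces $\gamma_k\to+\infty$. Also $M(\gamma^{-s})\ge M(\rho^{-s})=+\infty$.

Put $\Omega=\sup f-\inf f$. By Lemma 3(b), we may pass to a subsequence with the following three properties:

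- $M(\gamma^{-s})$ is still infinite;
- $\gamma_k\ge\max\{1,\ \varepsilon,\ 150\,\Omega^2/\varepsilon\}$ for all $k$;
- all values $f(x_k)$ lie in one interval of length $\varepsilon/8$.

Consider any chain given by Lemma 15 for $w=\gamma^{-s}$. Since $s\ge\frac12$, indices $i<j$ in the chain satisfy $\gamma_j\ge\gamma_i/4$. Validity of $\phi_j$ at $x_i$ gives
$$u_j\cdot(x_i-x_j)\le\frac{\varepsilon}{8\gamma_j}\le\frac{\varepsilon}{2\gamma_i}.$$
Together with (8), this yields $(u_i-u_j)\cdot(x_i-x_j)\ge\varepsilon/(2\gamma_i)$.

We now pass to an outer parallel surface, a device due to Dudley (1974). Let $y_i=x_i+u_i$. The inequality $\|a+b\|^2\ge4\,a\cdot b$ gives
$$\|y_i-y_j\|\ge\sqrt{2\varepsilon/\gamma_i}.$$
Let $\Sigma$ be the set of points at distance $1$ from $X$. Validity of $\phi_i$ implies $u_i\cdot(x-x_i)\le\Omega/\gamma_i$ on $X$. Thus $y_i+(\Omega/\gamma_i)u_i$ is at distance at least $1$ from $X$, while $y_i$ is at distance at most $1$. Some $z_i\in\Sigma$ therefore satisfies $\|z_i-y_i\|\le\Omega/\gamma_i$. For $i<j$ in the chain, our lower bound on $\gamma_i$ gives
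$$\|z_i-z_j\|\ge\sqrt{2\varepsilon/\gamma_i}-5\Omega/\gamma_i\ge\sqrt{\varepsilon/\gamma_i}.$$

Put $r_i=\frac13\sqrt{\varepsilon/\gamma_i}\le1$. Then $r_j\le2r_i$ for $i<j$, so the balls $B(z_i,r_i)$ are disjoint. The surface $\Sigma$ bounds a convex body and is hence bi-Lipschitz equivalent to a sphere. It has finite area, and each of these balls contains a part of it of area at least $c\,r_i^{n-1}$, where $c>0$ depends only on $X$. This bounds $\sum_i\gamma_i^{-s}$ independently of the chain, contradicting Lemma 15. So (ii) holds.

Conversely, suppose that $M(\rho^{-s})<+\infty$. Apply Lemma 4 in dimension $n-1$ to one cube inside the unit ball, with $w$ a small multiple of $\rho^{-s}$. This gives points at distances at least $c'\rho_i^{-1/2}$ for $i<j$, with $c'>0$. Lift them vertically to the upper unit hemisphere in $\mathbb R^n$, which does not decrease distances. We obtain unit vectors $x_k$ and a number $\varepsilon\in(0,1)$ such that
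$$1-x_i\cdot x_j=\tfrac12\|x_i-x_j\|^2\ge\varepsilon/\rho_i,\qquad i<j .$$

Let $X$ be the closed unit ball, let $L_0=0$, and define
$$f(x)=\max\{0,\ \|x\|-1+\varepsilon\},\qquad\phi_k(x)=\varepsilon+\rho_k(x_k\cdot x-1).$$
Since $\rho_k\ge1$, the cut $\phi_k$ is valid on $X$. It is also strong at $x_k$. For $i<j$ we have $\phi_i(x_j)\le0$, so $x_j$ minimizes $m_{j-1}$. This is a $\rho$-run with $LB_k=0$ and $UB_k=\varepsilon$ for all $k$, and (ii) fails. □

In particular, among the schedules $\rho_k=k^\alpha$ with $\alpha\ge0$, affine cuts always converge exactly when $\alpha\le2/(n-1)$.

## 5. Conclusion

On finite-dimensional domains, the common radius in uniform local strongness can be replaced by radii that shrink slowly enough. For Lipschitz objectives on convex bodies, under the hypotheses of Corollary 10, the chain sum marks the exact limit of this relaxation in terms of cut slopes. The limit is the same for every objective, and it depends on the order of the slopes. Minimizing the master problem can fail on schedules for which another choice of generating points always succeeds.

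These criteria are worst-case statements over all cuts with the given slope bounds. A particular run with better cuts may converge even when the chain sum is finite. The stalling cuts of Theorem 6 are maxima of two cones, and the affine example in Theorem 16 uses ties in the master problem. We have not determined the exact criterion for plain reverse norm cuts with non-monotone slopes and a fixed tie-breaking rule.

## References

Ahmed, S., Cabral, F.G., Freitas Paulo da Costa, B., 2022. Stochastic Lipschitz dynamic programming. Mathematical Programming 191, 755–793.

Bachoc, F., Cesari, T., Gerchinovitz, S., 2021. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977.

Bolusani, S., Ralphs, T.K., 2022. A framework for generalized Benders' decomposition and its application to multilevel optimization. Mathematical Programming 196, 389–426.

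Bouttier, C., Cesari, T., Ducoffe, M., Gerchinovitz, S., 2020. Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization. arXiv:2002.02390.

Deng, H., Xie, W., 2024. On the ReLU Lagrangian cuts for stochastic mixed integer programming. arXiv:2411.01229.

Dudley, R.M., 1974. Metric entropy of some classes of sets with differentiable boundaries. Journal of Approximation Theory 10, 227–236.

Geoffrion, A.M., 1972. Generalized Benders decomposition. Journal of Optimization Theory and Applications 10, 237–260.

Hansen, P., Jaumard, B., Lu, S.-H., 1991. On the number of iterations of Piyavskii's global optimization algorithm. Mathematics of Operations Research 16, 334–350.

Hooker, J.N., Ottosson, G., 2003. Logic-based Benders decomposition. Mathematical Programming 96, 33–60.

Kelley, J.E., 1960. The cutting-plane method for solving convex programs. Journal of the Society for Industrial and Applied Mathematics 8, 703–712.

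Kuperberg, W., 1994. On-line covering a cube by a sequence of cubes. Discrete & Computational Geometry 12, 83–90.

Lassak, M., 1997. On-line packing sequences of segments, cubes and boxes. Beiträge zur Algebra und Geometrie 38, 377–384.

Liu, B., n.d. A sufficient convergence condition for generalized Benders decomposition with general dual functions. Preprint.

Milne, S.C., 1980. Peano curves and smoothness of functions. Advances in Mathematics 35, 129–157.

Rockafellar, R.T., Wets, R.J.-B., 1998. Variational Analysis. Springer.

Strongin, R.G., Sergeyev, Ya.D., 2000. Global Optimization with Non-Convex Constraints: Sequential and Parallel Algorithms. Kluwer.

Sun, K., Sun, M., Yin, W., 2021. Decomposition methods for global solution of mixed-integer linear programs. arXiv:2102.11980.

Zhang, S., Sun, X.A., 2022. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. Mathematical Programming 196, 935–985.
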